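\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\abs}{\boldsymbol{\alpha}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{When does reward discrepancy matter?\\ Rigidity of causal abstractions in noisy bandit problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for causally abstracted bandits depend on the sum of two errors: the interventional consistency error $e$ and the reward discrepancy $s$. We show that, for Gaussian rewards, the two play very different roles. Noise limits how far an abstraction can reorder the actions, even when its reward map is an arbitrary measurable function. The quantity that governs regret is the absolute covariance $\beta$ between the reward and its abstracted value under the optimal action. We give an algorithm, FT-UCB, that is told neither $s$, $\beta$ nor the reward map. With $k$ actions, $n$ rounds and free abstract samples, its regret is $\tilde O(\min\{\sqrt{kn},\sqrt n+(k+ne)/\beta\})$. We also determine the minimax regret for small $\beta$, up to one logarithmic factor, on both sides of a sharp threshold. The term $k/\beta$ is unavoidable when $s$ is above $\beta/\kappa$ and disappears when $s$ is below it, where $\kappa\approx1.18$ is an explicit optimal transport constant. Finally, we show that an exact abstraction that merges $r$ distinct actions leaves all abstract actions within total variation $r^{-r/2+o(r)}$ of one another, and that this rate is attained.
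\end{abstract}

\section{Introduction}

A cheap simulator can report outcomes on a badly distorted scale and still be a good guide to which intervention is best. The theory of causally abstracted multi-armed bandits (CAMABs) records such distortion as the reward discrepancy $s$, and records the failure of the simulator to track the distorted outcomes as the interventional consistency error $e$ \citep{zennaro}. The AT-UCB algorithm of \citet{dyer} discards an action when its abstract gap exceeds $2(s+e)$. The two errors are thus charged equally, and both must be known. Yet they have different origins. The error $e$ may vary freely from one action to the next, whereas $s$ is produced by a single map $\tau$, which sees a noisy reward and does not see the action behind it. How much disorder can one such map create among the actions, and how much regret can it cause?

We answer this question for Gaussian base rewards, with no assumption of monotonicity or continuity on $\tau$. The expected abstracted reward is always a smooth function of the base mean. Locally it can therefore preserve the order of the actions, reverse it, or \emph{fold} it around a critical point. A fold compresses the abstract means quadratically, and a learner can test for this. We obtain: (i) a filter in which $s$ enters only at second order, or not at all; (ii) a tight limit on how many actions an informative exact abstraction can merge; (iii) an algorithm, fold-testing UCB (FT-UCB), that needs no bound on $s$; and (iv) matching lower bounds, with a sharp transition in $s$.

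\textbf{Related Work} The closest work is that of \citet{dyer}, who build on the inequality $|\mu_a-\mu'_{\omega(a)}|\le s+e$ of \citet{zennaro}. Known bounds on the bias of each arm also underlie multi-fidelity bandits \citep{kandasamy} and bandits with biased offline data. For the latter, \citet{cheung} prove matching upper and lower bounds, and show that UCB cannot be improved upon without a bias bound. When only a bias bound $s+e$ is used, the worst-case regret has order $\min\{\sqrt{kn},n(s+e)\}$, even with free abstract samples. Our rates can be polynomially smaller, and require a bound only on the part of the bias due to $e$. Appendix~\ref{app:lit} discusses other connections and the origins of our tools.

\section{Background}

We use the model of \citet{dyer}, which is based on the $(\tau,\omega)$-abstractions of \citet{rubenstein}. The underlying causal models enter only through their interventional reward distributions, so we state the definitions at that level.

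\begin{defn}[CAMAB]
A CAMAB consists of a base bandit with rewards $Y_a\sim P_a$ for $a\in\A$, an abstract bandit with reward laws $P'_{a'}$ for $a'\in\A'$, and an abstraction $\abs=(\tau,\omega)$. Here $\tau:\mathbb R\to\mathbb R$ is measurable and $\omega:\A\to\A'$ is surjective.
\end{defn}

Write $k=|\A|\ge2$ and $k'=|\A'|$. The means are $\mu_a$ and $\mu'_{a'}$, and the optimality gaps are $\Delta_a$ and $\Delta'_{a'}$. We denote an optimal base arm by $a_1$ and the smallest positive base gap by $\Delta_{\min}$.

\begin{defn}[Abstraction measures]
Let $W_2$ be the $2$-Wasserstein distance, and let $\tau(P_a)$ be the law of $\tau(Y_a)$. The interventional consistency (IC) error and the reward discrepancy (RD) are
\[
e(\abs)=\max_a W_2\big(\tau(P_a),P'_{\omega(a)}\big),\qquad s(\abs)=\max_a W_2\big(P_a,\tau(P_a)\big).
\]
We set $\epsilon(\abs)=2(s(\abs)+e(\abs))$.
\end{defn}

\begin{defn}[Cumulative regret]
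A learner who buys $n'$ abstract samples at unit price $C$ and then plays base arms $a^{(1)},\dots,a^{(n)}$ has regret $\mathcal R_n=n'C+\E\sum_{t=1}^n\Delta_{a^{(t)}}$.
\end{defn}

The learner knows $\omega$ but not $\tau$. The following assumption is in force throughout.

\begin{assume}\label{ass}
Each $P_a$ is $N(\mu_a,1)$ with $\mu_a\in[0,1]$, each $P'_{a'}$ is $1$-subgaussian about its mean, and $e(\abs)\le1$.
\end{assume}

We introduce two further objects. Here and below, $Z$ is standard normal, with distribution function $\Phi$.

\begin{defn}[Response and gain]
The \emph{response} of $\abs$ is $f(x)=\E\,\tau(x+Z)$. Its \emph{gain} is
\[
\beta(\abs)=\big|\operatorname{Cov}(Y_{a_1},\tau(Y_{a_1}))\big|=|f'(\mu_{a_1})|.
\]
\end{defn}

The second equality is Stein's identity. Since $W_2$ bounds the difference of means,
\begin{equation}\label{eq:basic}
|f(\mu_a)-\mu'_{\omega(a)}|\le e(\abs),\qquad |f(\mu_a)-\mu_a|\le s(\abs)\qquad\text{for all }a\in\A.
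\end{equation}
The letters $c,c',c_0,c_1,\dots$ denote positive universal constants.

\section{Methods and theory}

Proposition 1 of \citet{dyer}, which follows from \eqref{eq:basic}, states that $\Delta'_{\omega(a_1)}\le\epsilon(\abs)$. Our starting point is that, whatever $\tau$ may be, $|f''|\le4$ between the base means. This restricts the position of the optimal arm much further. All proofs are in Appendix~\ref{app:proofs}.

\begin{prop}\label{prop:filter}
Write $e=e(\abs)$ and $\epsilon=\epsilon(\abs)$.
\begin{enumerate}
\item[(i)] If some abstract arm has its gap in $(2\epsilon,1/9]$, then $\Delta'_{\omega(a_1)}\le2e$.
\item[(ii)] In every case, if $D$ is the largest abstract gap not exceeding $\epsilon$, then
\[
\min\big\{\Delta'_{\omega(a_1)},\,D-\Delta'_{\omega(a_1)}\big\}\le2e+4\epsilon^2 .
\]
\end{enumerate}
\end{prop}

By (i), the presence of one moderately bad abstract arm removes $s$ from the threshold of AT-UCB. By (ii), the optimal arm always lies near the top or near the \emph{bottom} of the list that AT-UCB retains.

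One might now hope to choose $\tau$ so as to move all of the error from $e$ into $s$. The same smoothness prevents this when $\omega$ merges many actions.

\begin{prop}\label{prop:exact}
Suppose that $e(\abs)=0$ and that the base means are distinct. Let $r$ be the size of the largest fibre of $\omega$, so that $r\ge k/k'$. Then
\[
\max_{a',b'\in\A'}\operatorname{TV}(P'_{a'},P'_{b'})\le\frac{r\exp(1/8+\sqrt r/2)}{2\sqrt{r!}} .
\]
If each fibre consists of arms that are consecutive in the order of their means, the bound holds with $r=k-k'+1$. Conversely, for every $r$ there is an exact abstraction with two such fibres, of sizes $r$ and $1$, whose abstract laws are at distance at least $\frac12(4\sqrt r)^{-r}$.
\end{prop}

We therefore allow $e>0$. The proof of Proposition~\ref{prop:filter} needs $s$ to confine the base means to a short interval and to determine the direction of $f$. Base samples can do both jobs. Algorithm~\ref{alg} runs successive elimination until the survivors' abstract means are too spread out to come from a fold. A duel between two arms then reveals whether their order is preserved or reversed.

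\begin{algorithm}[tb]
\caption{FT-UCB (halts as soon as $n$ base pulls have been made)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} map $\omega$; horizons $n$ and $n'$, with $n'$ a multiple of $k'$; a bound $e\ge e(\abs)$
\STATE Set $\ell=\log(2nk)$, $\eta=e+\sqrt{2k'\ell/n'}$, $w_t=8\sqrt{\ell/t}$ and $S=\A$.
\STATE Sample every abstract arm $n'/k'$ times. Let $m_a$ be the empirical mean of $\omega(a)$.
\STATE \textbf{Screening.} In round $t=1,2,\dots$, pull each $a\in S$ once, and let $\hat\mu_{a,t}$ be the average of its $t$ rewards. Delete from $S$ every $a$ with $\hat\mu_{a,t}<\max_{b\in S}\hat\mu_{b,t}-w_t/2$. End the screening if now
\[\max_{a\in S}m_a-\min_{a\in S}m_a\ge4\eta+16w_t^2 .\]
\STATE \textbf{Duel.} Let $a_+$ maximise and $a_-$ minimise $m_a$ over $S$. Continue the rounds with these two arms alone until $|\hat\mu_{a_+,t}-\hat\mu_{a_-,t}|>w_t/2$. Let $b$ be the one with the larger average.
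\STATE Run UCB afresh on $\hat\A=\{a\in S:|m_a-m_b|\le2\eta\}$, with parameter $\delta=1/n^2$.
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}

\begin{prop}\label{prop:regret}
Let $\beta=\beta(\abs)$ and $\mathcal N=\{a\in\A:\beta\Delta_a\le12\eta\}$, and suppose that some arm is suboptimal. FT-UCB satisfies both
\begin{align}
\mathcal R_n&\le n'C+c\,\ell\Bigg(\sum_{a\in\mathcal N,\ \Delta_a>0}\frac1{\Delta_a}+\sum_{a\notin\mathcal N}\frac1{\Delta_a+\beta}+\frac1{\Delta_{\min}}\Bigg),\label{eq:gap}\\
\mathcal R_n&\le n'C+c\min\Big\{\sqrt{kn\ell},\ \sqrt{n\ell}+\frac{k\ell+n\eta}{\beta}\Big\}.\label{eq:free}
\end{align}
If the abstract means are given, the same bounds hold with $m_a=\mu'_{\omega(a)}$, $\eta=e$ and $n'=0$.
\end{prop}

In effect, the abstraction adds $\beta$ to every gap larger than $12\eta/\beta$. The RD appears neither in the algorithm nor in its guarantee, and no condition links $n'$ to unknown gaps. When $\beta=0$ we recover the usual bounds for UCB, up to constants and the logarithm.

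We next show that \eqref{eq:free} has the right form, and identify what a bound on $s$ adds. Fix any surjection $\omega$. Let $\mathcal R_n^*(e,s,\beta)$ be the minimax regret over CAMABs that satisfy Assumption~\ref{ass} and
\[
e(\abs)\le e,\qquad s(\abs)\le s,\qquad\beta(\abs)\ge\beta,
\]
when the learner is given $e$, $s$, $\beta$ and the abstract laws at no cost. Define
\[
\kappa=\max_{G\sim N(0,1)}\E[Z^2G]=\int_0^1\Big[\Phi^{-1}\Big(\frac{1+u}2\Big)\Big]^2\,\Phi^{-1}(u)\,du .
\]
The maximum is over all couplings of $G$ with $Z$. By the Hoeffding--Fr\'echet inequality, it is attained when $G$ increases with $Z^2$. In particular $\kappa>0$, and numerically $\kappa\approx1.18$.

\begin{prop}\label{prop:minimax}
For each $\gamma\in(0,1)$ there is $\beta_\gamma>0$ such that the following holds for all $n\ge k\ge k'\ge2$, $e\in[0,1]$, $s\in[0,\infty]$ and $\beta\in(0,\beta_\gamma]$.
\begin{enumerate}
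\item[(i)] If $\kappa s\le(1-\gamma)\beta$, then $c\Psi_0\le\mathcal R_n^*(e,s,\beta)\le c'\gamma^{-1}\Psi_0$, where
\[\Psi_0=\min\Big\{\sqrt{kn},\ n(s+e),\ \sqrt n+\frac{ne}\beta\Big\}.\]
\item[(ii)] If $\kappa s\ge(1+\gamma)\beta$, then $c\Psi_1\le\mathcal R_n^*(e,s,\beta)\le c'\ell\,\Psi_1$, where
\[\Psi_1=\min\Big\{\sqrt{kn},\ n(s+e),\ \sqrt n+\frac{ne}\beta+\frac k\beta\Big\}.\]
\end{enumerate}
\end{prop}

Apart from the cap $n(s+e)$, the rate depends on $s$ only through the side of $\beta/\kappa$ on which it lies. The jump can be large. For $e=0$ and $n=\lceil k/\beta^2\rceil$, crossing the threshold raises the minimax regret from order $\sqrt n$ to order $\sqrt{kn}$. Each of the three summands in $\Psi_1$ is forced by one kind of map: $\sqrt n$ by a reflection, $ne/\beta$ by a contraction, and $k/\beta$ by a fold.

\section{A worked example}

Let $n\ge7k$ and $\Delta=\frac12\sqrt{k/n}$. Give one base arm mean $1$ and all others mean $1-\Delta$. Let $\omega$ be the identity, $\tau(y)=\sin2y$ and $P'_a=\tau(P_a)$, and suppose that the abstract means are given. Then $e(\abs)=0$, $f(x)=\exp(-2)\sin2x$ and $\beta(\abs)>0.11$.

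Since $f$ decreases on $[1-\Delta,1]$, the best base arm is the worst abstract arm. Whatever its threshold, AT-UCB either discards this arm or discards nothing. In both cases its regret is at least $\sqrt{kn}/16$ for some position of the best arm (Lemma~\ref{lem:needle} covers the second case). FT-UCB has regret $O(\sqrt{n\ell}+k\ell)$. For $n=k^2$, the comparison is between orders $k^{3/2}$ and $k\log k$. The latter bound holds for every exact abstraction with gain at least $0.11$.

\section{Conclusion}

Under Gaussian noise, the two abstraction errors are not interchangeable. Some IC error is needed for an abstraction to merge many actions and remain informative, and its price in regret is $ne/\beta$. An unknown RD of any size adds only $\tilde O(\sqrt n+k/\beta)$ to this. The results suggest judging an abstraction by the ratio $e/\beta$ instead of the sum $s+e$. Appendix~\ref{app:lims} describes their scope.

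\appendix

\section{Further literature review}\label{app:lit}

\paragraph{Causal abstraction.} \citet{zennaro} show by example that an exact abstraction need not preserve the optimal action. One of their examples swaps the outcome labels, and our reflection is its Gaussian counterpart. Their sufficient condition $s+e\le\Delta_{\min}/2$ for preserving the optimum again involves the sum of the errors.

\paragraph{Bandits.} \citet{lu} extend multi-fidelity bandits to proxies that improve with use; in our setting the proxy stays fixed. In single-index bandits \citep{ma}, the mean reward is an unknown function of an observed feature. Here the dependence runs the other way, so the reward need not be determined by the proxy. This is the source of the term $k/\beta$. Our screening stage is the successive elimination of \citet{evendar} with a new stopping rule, and Lemma~\ref{lem:needle} is the argument of \citet{auer}.

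\paragraph{Gaussian smoothing.} Lemma~\ref{lem:smooth} is a classical computation, of the kind behind the variance bounds of \citet{bhat}. The principle that a Gaussian convolution with many critical points must be nearly flat is also known. \citet{pw} use it, together with sinusoidal examples, in the study of mixture models. Proposition~\ref{prop:exact} applies that principle to abstractions.

\section{Further mathematical results and proofs}\label{app:proofs}

We use three published results.
\begin{itemize}
\item With $\delta=1/n^2$, UCB pulls a suboptimal arm $a$ at most $3+16\log(n)/\Delta_a^2$ times in expectation during $n$ rounds \citep[proof of Theorem 7.1]{ls}.
\item MOSS \citep{moss} has regret at most $39\sqrt{kn}+\sum_a\Delta_a$ on any $1$-subgaussian bandit with $k$ arms \citep[Theorem 9.1]{ls}.
\item \emph{Purification} \citep{dww}. Let $\nu_1,\dots,\nu_q$ be finite atomless signed measures on $\mathbb R$, and let $p_1,\dots,p_M$ be nonnegative measurable functions with sum $1$. Then there is a measurable partition $B_1,\dots,B_M$ with $\nu_i(B_j)=\int p_j\,d\nu_i$ for all $i,j$.
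\end{itemize}

Let $J$ be the convex hull of the base means. Every point of $J$ is within $1/2$ of a base mean.

\begin{lemma}\label{lem:smooth}
Let $\psi$ be measurable with $\operatorname{Var}\psi(Y_a)\le v^2$ for all $a$. Then $F(x)=\E\psi(x+Z)$ is smooth, and on $J$,
\[
|F''|\le2v,\qquad |F^{(r)}|\le v\sqrt{r!}\,\exp(1/8+\sqrt r/2)\quad(r\ge1).
\]
In particular, $|f''|\le4$ and $|f'''|\le c$ on $J$. Moreover, $|f''(\mu_a)|\le\kappa+\sqrt2\,s(\abs)$ for every $a$.
\end{lemma}

\begin{proof}
A change of measure gives $F(\mu_a+t)=\E[\psi(\mu_a+Z)\exp(tZ-t^2/2)]$. Since $\psi(\mu_a+Z)$ is square integrable, we may differentiate under the expectation. Let $H_r$ be the probabilists' Hermite polynomials. For $r\ge1$ and any constant $u$,
\begin{equation}\label{eq:herm}
F^{(r)}(\mu_a+t)=\E\big[(\psi(\mu_a+Z)-u)\,H_r(Z-t)\exp(tZ-t^2/2)\big].
\end{equation}
By a second change of measure, the identity $H_r(Z+t)=\sum_i\binom ri t^iH_{r-i}(Z)$ and orthogonality,
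\[
\E\big[H_r(Z-t)^2\exp(2tZ-t^2)\big]=\exp(t^2)\,\E H_r(Z+t)^2=\exp(t^2)\,r!\sum_{i=0}^r\binom ri\frac{t^{2i}}{i!}.
\]
For $r=2$ and $|t|\le1/2$, this is at most $\frac{49}{16}\exp(1/4)<4$. In general the last sum is at most $\sum_i(rt^2)^i/(i!)^2\le\exp(2|t|\sqrt r)$. Cauchy--Schwarz in \eqref{eq:herm}, with $u=F(\mu_a)$, gives both bounds on $F$.

The standard deviation is $1$-Lipschitz with respect to $W_2$, and the abstract laws have variance at most $1$. For $\psi=\tau$ we may therefore take $v=1+e(\abs)\le2$.

Finally, by the definition of the RD, we can couple $Z$ with a standard normal $G$ so that $\|\tau(\mu_a+Z)-\mu_a-G\|_2\le s(\abs)$. Apply \eqref{eq:herm} with $r=2$, $t=0$ and $u=\mu_a$. As $\|Z^2-1\|_2=\sqrt2$, we get $|f''(\mu_a)|\le|\E[GZ^2]|+\sqrt2\,s(\abs)$. Both $G$ and $-G$ are standard normal, so $|\E[GZ^2]|\le\kappa$.
\end{proof}

We can now prove the two structural results.

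\begin{proof}[Proof of Proposition~\ref{prop:filter}]
For $h\ge\epsilon$, let $S=\{a:\Delta'_{\omega(a)}\le h\}$, and let $D$ be the largest abstract gap not exceeding $h$. By \eqref{eq:basic} and the surjectivity of $\omega$, we have $a_1\in S$, and the base means of $S$ span an interval $I$ of length at most $D+\epsilon$. Suppose that
\begin{equation}\label{eq:test}
D>2e+2(D+\epsilon)^2 .
\end{equation}
If $f'(x_0)=0$ for some $x_0\in I$, then $f$ varies on $I$ by at most $\int_I4|x-x_0|\,dx\le2(D+\epsilon)^2$. But \eqref{eq:basic} shows that it varies by at least $D-2e$. Hence $f$ is monotone on $I$, and $f(\mu_{a_1})$ is its largest or its smallest value there. By \eqref{eq:basic} again,
\begin{equation}\label{eq:ends}
\Delta'_{\omega(a_1)}\le2e\qquad\text{or}\qquad\Delta'_{\omega(a_1)}\ge D-2e .
\end{equation}

For (i), take $h=D$ to be the given gap. Then $2e\le\epsilon<D/2$ and $2(D+\epsilon)^2<9D^2/2\le D/2$, so \eqref{eq:test} holds. The second alternative in \eqref{eq:ends} is impossible, because $D-2e>\epsilon\ge\Delta'_{\omega(a_1)}$.

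For (ii), take $h=\epsilon$. If \eqref{eq:test} holds, use \eqref{eq:ends}. Otherwise the minimum in (ii) is at most $D/2\le e+4\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Fix a Borel set $B$ and put $F(x)=\mathbb P(\tau(x+Z)\in B)$. Exactness gives $F(\mu_a)=P'_{\omega(a)}(B)$. By Rolle's theorem, a fibre of size $j$ produces $j-1$ distinct zeros of $F'$ in the hull of its means. For consecutive fibres these hulls are disjoint. In either case $F'$ has $r-1$ distinct zeros in $J$. Since $J$ has length at most $1$, the remainder formula for polynomial interpolation gives $\sup_J|F'|\le\sup_J|F^{(r)}|/(r-1)!$. The upper bound now follows from Lemma~\ref{lem:smooth} with $v=1/2$.

For the converse, take distinct base means $x_1,\dots,x_r\in[0,1/2]$ and $x_{r+1}=1$. Expand
\[
T(x)=\prod_{j=1}^r\sin\frac{x-x_j}{\sqrt r}=\sum_qb_q\exp(\mathrm i\theta_qx),\qquad\text{where }\sum_q|b_q|\le1,\quad|\theta_q|\le\sqrt r .
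\]
The function $\varphi(y)=\operatorname{Re}\sum_qb_q\exp((\theta_q^2-r)/2+\mathrm i\theta_qy)$ satisfies $|\varphi|\le1$ and $\E\varphi(x+Z)=\exp(-r/2)T(x)$. Purifying the pair $(1\pm\varphi)/2$ gives a map $\tau$ into $\{0,1\}$ with
\[
\mathbb P(\tau(x_j+Z)=1)=\tfrac12+\tfrac12\exp(-r/2)T(x_j),\qquad j=1,\dots,r+1 .
\]
The first $r$ laws coincide, so they can be merged exactly. Since $\sin u\ge0.84u$ on $[0,1]$, the last differs from them by at least $\frac12\exp(-r/2)(0.42/\sqrt r)^r\ge\frac12(4\sqrt r)^{-r}$.
\end{proof}

Next we analyse FT-UCB.

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
Draw in advance $n$ rewards per base arm for the screening and the duel. The UCB stage uses independent rewards. Let $\mathcal G$ be the event that
\[
|m_a-f(\mu_a)|\le\eta\quad\text{and}\quad|\hat\mu_{a,t}-\mu_a|\le w_t/4\qquad\text{for all }a\in\A,\ t\le n .
\]
By \eqref{eq:basic} and subgaussian concentration, $\mathbb P(\mathcal G^c)\le2k'\exp(-\ell)+2nk\exp(-2\ell)\le2/n$. So $\mathcal G^c$ contributes at most $2$ to the regret, and we work on $\mathcal G$. On this event $a_1$ is never deleted, and every arm that survives screening round $t$ has $\Delta_a\le w_t$.

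\emph{Screening.} Suppose that a suboptimal arm $a$ is pulled $t+1\ge2$ times in this stage. Then it survived round $t$, and the stopping test failed in that round. Survival gives
\begin{equation}\label{eq:usual}
t\le64\ell/\Delta_a^2 .
\end{equation}
Taylor's theorem, the bound $|f''|\le4$ and the failure of the test give
\[
\beta\Delta_a\le|f(\mu_a)-f(\mu_{a_1})|+2\Delta_a^2\le|m_a-m_{a_1}|+2\eta+2w_t^2\le6\eta+18w_t^2 .
\]
If $a\notin\mathcal N$, then $6\eta<\beta\Delta_a/2$, and so $\beta\Delta_a\le36w_t^2$. Adding $\Delta_a^2\le w_t^2$ yields
\begin{equation}\label{eq:better}
t\Delta_a\le\frac{37\cdot64\,\ell}{\Delta_a+\beta}\qquad(a\notin\mathcal N).
\end{equation}

\emph{Duel.} Suppose that screening ends in round $t$, and write $w=w_t$. The base means of $S$ span an interval $I$ of length at most $w$, whose right endpoint is $\mu_{a_1}$. The test gives
\[
f(\mu_{a_+})-f(\mu_{a_-})\ge2\eta+16w^2 .
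\]
Hence $d=|\mu_{a_+}-\mu_{a_-}|$ lies in $(0,w]$, and $\lambda=(f(\mu_{a_+})-f(\mu_{a_-}))/d$ satisfies $\lambda\ge16w$ and $\lambda d\ge2\eta$. Now $|f'|=\lambda$ at some point of $I$, and $f'$ varies on $I$ by at most $4w\le\lambda/4$. So $f'$ has constant sign on $I$, and
\begin{equation}\label{eq:slope}
3\lambda/4\le|f'|\le5\lambda/4\quad\text{on }I;\qquad\text{in particular }\beta\le5\lambda/4 .
\end{equation}
Assume that $f$ increases on $I$. The other case follows on negating $f$ and $m$, which exchanges $a_+$ and $a_-$.

Since $m_{a_+}\ge m_{a_1}$, we have $f(\mu_{a_1})-f(\mu_{a_+})\le2\eta$. By \eqref{eq:slope}, $\Delta_{a_+}\le8\eta/(3\lambda)\le4d/3$, and therefore $\Delta_{a_-}=\Delta_{a_+}+d\le7d/3$. On $\mathcal G$ the duel can only be won by $a_+$, and it ends in any round $u$ with $w_u<d$. It thus uses at most $2(1+64\ell/d^2)$ pulls, each with gap at most $\Delta_{a_-}$. Its regret is at most
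\begin{equation}\label{eq:duel}
\min\{n\Delta_{a_-},\,c\ell/\Delta_{a_-}\}\le c'\min\{\sqrt{n\ell},\,\ell/\Delta_{\min}\}.
\end{equation}

\emph{UCB.} We have $m_{a_1}\ge f(\mu_{a_1})-\eta\ge f(\mu_{a_+})-\eta\ge m_{a_+}-2\eta$, so $a_1\in\hat\A$. For $a\in\hat\A$, both $m_a$ and $m_{a_1}$ lie in $[m_{a_+}-2\eta,m_{a_+}]$. Hence $f(\mu_{a_1})-f(\mu_a)\le4\eta$, and \eqref{eq:slope} gives $\beta\Delta_a\le20\eta/3$. Thus $\hat\A\subseteq\mathcal N$. Conditionally on the earlier stages, each suboptimal $a\in\hat\A$ is pulled at most $c\ell/\Delta_a^2$ times in expectation.

\emph{Summation.} For \eqref{eq:gap}, use \eqref{eq:usual} and the UCB bound on $\mathcal N$, use \eqref{eq:better} outside $\mathcal N$, and add \eqref{eq:duel}. The first pull of each arm and the contribution of $\mathcal G^c$ are absorbed, because $\Delta_a\le1$, $\beta\le2$ and $\ell\ge1$.

For the second term in \eqref{eq:free}, bound the total regret from arms in $\mathcal N$ by $12n\eta/\beta$ instead. For the first term, note that outside the duel each suboptimal arm has at most $c\ell/\Delta_a^2$ expected pulls, and split the arms according to whether $\Delta_a\le\sqrt{k\ell/n}$.
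\end{proof}

The lower bounds need two more lemmas. The first is standard.

\begin{lemma}\label{lem:needle}
Let $0<\Delta\le1/2$. Consider the $k$ unit-variance Gaussian bandits in which one arm has mean $x+\Delta$ and the rest have mean $x$. Any policy that receives the same side information in all of them has regret at least $\min\{n\Delta/4,\,k/(32\Delta)\}$ in one of them.
\end{lemma}

\begin{proof}
Let $T_a$ count the pulls of $a$ in the first $m=\min\{n,\lfloor k/(4\Delta^2)\rfloor\}$ rounds. Let $\E_a$ refer to the bandit in which $a$ is best, and $\E_0$ to the one in which all means equal $x$. The chain rule and Pinsker's inequality give $\E_aT_a\le\E_0T_a+\frac{m\Delta}2\sqrt{\E_0T_a}$. The average over $a$ is at most $m/k+\frac{m\Delta}2\sqrt{m/k}\le3m/4$. So some instance has regret at least $m\Delta/4$. Finally, $\lfloor k/(4\Delta^2)\rfloor\ge k/(8\Delta^2)$.
\end{proof}

The second constructs a fold whose gain is, to first order, $\kappa$ times its RD.

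\begin{lemma}\label{lem:fold}
For $0<x\le1/4$, there is a map $\tau$ that sends both $N(\frac12+x,1)$ and $N(\frac12-x,1)$ to $N(\frac12,1)$, and that satisfies $\operatorname{Cov}(Y,\tau(Y))\ge\kappa x-4x^3$ for $Y\sim N(\frac12+x,1)$.
\end{lemma}

\begin{proof}
For $x\ge0$, define the even function $h_x(z)=\Phi^{-1}(\mathbb P(|x+Z|\le|z|))$, with $h_x(0)=0$. Both $h_x(x+Z)$ and $h_x(-x+Z)$ are standard normal, so $\tau(y)=\frac12+h_x(y-\frac12)$ has the stated images.

Let $W=|x+Z|$. Then $\E[x+Z\mid W]=W\tanh(xW)$. Since $|\tanh u-u|\le|u|^3/3$,
\[
\operatorname{Cov}(Y,\tau(Y))=\E[W\tanh(xW)h_x(W)]\ge x\,\E[W^2h_x(W)]-\frac{x^3}3\sqrt{\E W^8}.
\]
Here $\E W^8=105+420x^2+210x^4+28x^6+x^8<144$. Among standard normal variables, $h_x(W)$ has the largest correlation with $W^2$, because it increases with $W^2$ almost surely. Therefore
\[
\E[W^2h_x(W)]\ge\E[(x+Z)^2h_0(Z)]=\E[Z^2h_0(Z)]=\kappa,
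\]
where the first equality holds because $h_0$ is even and $\E h_0(Z)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
We take $\beta_\gamma\le1/2$, and reduce it twice below.

\emph{Upper bounds.} MOSS has regret at most $40\sqrt{kn}$. By \eqref{eq:basic}, always playing an arm with the largest abstract mean has regret at most $2n(s+e)$. Together with \eqref{eq:free}, this proves the upper bound in (ii).

For (i), it remains to attain $c'\gamma^{-1}(\sqrt n+ne/\beta)$. The regret never exceeds $n$, so we may assume that $e\le\beta$. Let $S=\{a:\Delta'_{\omega(a)}\le2(s+e)\}$. Run MOSS on two arms of $S$, one with the largest abstract mean and one with the smallest. It suffices to show that one of the two has gap at most $4e/(\gamma\beta)$.

By \eqref{eq:basic}, we have $a_1\in S$, and $\Delta_a\le4(s+e)\le c_1\beta$ for all $a\in S$. Let $L$ be the maximum of $|f''|$ on the hull of the base means of $S$. Lemma~\ref{lem:smooth} gives $L\le\min\{4,\kappa+c_2\beta\}$. Write $f'(\mu_{a_1})=\sigma g$, where $\sigma\in\{-1,1\}$ and $g\ge\beta$. We claim that
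\begin{equation}\label{eq:claim}
L\Delta_a/2\le(1-\gamma/2)g\qquad\text{for all }a\in S .
\end{equation}
If $g\ge4c_1\beta$, then $L\Delta_a/2\le2c_1\beta\le g/2$, which suffices. Otherwise, \eqref{eq:basic} and Taylor's theorem give
\[
\Delta_a\le2s+|f(\mu_{a_1})-f(\mu_a)|\le2s+g\Delta_a+2\Delta_a^2\le2s+6c_1^2\beta^2 .
\]
Then
\[
L\Delta_a/2\le(\kappa+c_2\beta)(s+3c_1^2\beta^2)\le(1-\gamma)\beta+c_3\beta^2,
\]
and \eqref{eq:claim} follows once $\beta_\gamma\le\gamma/(2c_3)$.

By \eqref{eq:claim} and Taylor's theorem, every $a\in S$ satisfies
\[
\sigma\big(f(\mu_{a_1})-f(\mu_a)\big)\ge\Delta_a(g-L\Delta_a/2)\ge\gamma\beta\Delta_a/2 .
\]
If $a$ maximises $\sigma\mu'_{\omega(a)}$ over $S$, the left side is at most $2e$ by \eqref{eq:basic}. One of our two arms is such a maximiser, so its gap is at most $4e/(\gamma\beta)$.

\emph{Lower bounds.} Put
\[
L_1=\min\{\sqrt{kn},\,n(s+e),\,ne/\beta\},\qquad L_2=\min\{\sqrt n,\,ns\},\qquad L_3=\min\{\sqrt{kn},\,ns,\,k/\beta\}.
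\]
Since $L_1\ge\min\{\sqrt{kn},ne\}$, we have $\Psi_0\le2L_1+L_2$ and $\Psi_1\le3L_1+L_2+L_3$. We show that $\mathcal R_n^*\ge cL_1$ and $\mathcal R_n^*\ge cL_2$ in both cases, and that $\mathcal R_n^*\ge cL_3$ in case (ii).

\emph{Contraction ($L_1$).} We may assume that $e>0$. Let $\Delta=\min\{\frac12\sqrt{k/n},\,s+e,\,e/\beta\}$. Give one base arm the law $P_+=N(\frac{1+\Delta}2,1)$, the others the law $P_-=N(\frac{1-\Delta}2,1)$, and every abstract arm the law $N(\frac12,1)$. Lemma~\ref{lem:needle} gives regret at least $n\Delta/8\ge L_1/16$, provided some $\tau$ places these instances in the class.

If $\Delta\le2e$, the identity does so. Otherwise $s\ge\Delta-e>\Delta/2$. Let $\lambda=3\beta/2$, and consider
\[
X=\tfrac12+\lambda(Y-\tfrac12)+\sqrt{1-\lambda^2}\,G,
\]
where $G$ is standard normal and independent of $Y$. If $Y\sim P_\pm$, then $X\sim N(\frac{1\pm\lambda\Delta}2,1)$. This randomised map has IC error $\lambda\Delta/2<e$, RD $(1-\lambda)\Delta/2<s$ and gain $\lambda>\beta$. The three inequalities are strict, so they persist when $X$ is replaced by a finite-valued function $\rho(X)$ that is close enough to $X$ in $L^2$ under both laws. Now purify the functions $y\mapsto\mathbb P(\rho(X)=u\mid Y=y)$ with respect to the measures $P_+$, $P_-$ and $(y-\frac{1+\Delta}2)P_+(dy)$. This gives a deterministic $\tau$ with the same two output laws and the same gain as $\rho(X)$.

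\emph{Reflection ($L_2$).} Let $\Delta=\min\{s,1/(2\sqrt n)\}$. Give one abstract arm the law $N(\frac{1+\Delta}2,1)$ and the others the law $N(\frac{1-\Delta}2,1)$. In the first instance, $\mu_a=\mu'_{\omega(a)}$ and $\tau(y)=y$. In the second, $\mu_a=1-\mu'_{\omega(a)}$ and $\tau(y)=1-y$. Both are exact, with gain $1$ and RD at most $\Delta$. The two gaps of each base arm sum to $\Delta$. The relative entropy between the two laws of the history is $n\Delta^2/2\le1/8$, so their total variation distance is at most $1/4$. Hence the two regrets sum to at least $3n\Delta/4\ge3L_2/8$.

\emph{Fold ($L_3$).} Choose $c_0\le1/4$ so that $\kappa x-4x^3$ increases on $[0,c_0]$, and put $x_0=(1+\gamma)\beta/\kappa$. For $\beta_\gamma$ small enough, $x_0\le c_0$ and $\kappa x_0-4x_0^3\ge\beta$. In case (ii) we also have $s\ge x_0$, so
\[
x=\min\big\{s,\ \max\{x_0,\,c_0\sqrt{k/n}\}\big\}
\]
lies in $[x_0,c_0]$. Give one base arm mean $\frac12+x$, the others mean $\frac12-x$, and every abstract arm the law $N(\frac12,1)$. With the map of Lemma~\ref{lem:fold}, these instances are exact, have RD $x\le s$, and have gain at least $\beta$. Lemma~\ref{lem:needle} gives regret at least $\min\{nx/2,\,k/(64x)\}$. Finally,
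\[
nx\ge\min\{ns,\,c_0\sqrt{kn}\}\qquad\text{and}\qquad k/x\ge\min\{k/x_0,\,\sqrt{kn}/c_0\},
\]
so the regret is at least $cL_3$.
\end{proof}

\section{Limitations of FT-UCB}\label{app:lims}

Assumption~\ref{ass} is stronger than the subgaussian assumption of \citet{dyer}. Some restriction is necessary, since a map can permute distinct noiseless rewards at will. The proof of Proposition~\ref{prop:regret} uses Gaussianity only to obtain subgaussian tails and a function $f$ with bounded first and second derivatives such that $|f(\mu_a)-\mu'_{\omega(a)}|\le e$. It therefore applies, with adjusted constants, to other one-parameter reward families with these properties. We also rely on $\tau$ acting on the reward alone, as it does in the definitions of the two errors. A map that could read the intervention would not be constrained in this way.

FT-UCB still needs a bound on $e(\abs)$. When $\tau$ is the identity, $e(\abs)$ accounts for the whole bias, and the impossibility result of \citet{cheung} applies. Proposition~\ref{prop:minimax} treats abstract samples as free, so we do not claim that the dependence of Proposition~\ref{prop:regret} on $C$ is optimal. The threshold $\beta/\kappa$ is sharp in the limit of small $\beta$, and we do not determine the regret inside the transition window. We have not optimised the constants in the algorithm or evaluated it empirically.

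\end{document}
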